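# Weight averages, the schedules that match their loss, and the special role of the midpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the weights of a constant-rate SGD run is widely used in place of learning rate decay. The usual rule for converting an average into a schedule is derived with frozen gradients, and Sandler et al. (2023) conjectured that it predicts the loss more generally. We ask which schedule really has the loss of a given average.

In the stationary diffusion model of SGD on quadratics, every averaging kernel has an essentially unique schedule with the same expected loss for all Hessians and noise covariances. The schedule is logistic for the exponential moving average (EMA) and $\operatorname{sech}^2$ for stochastic weight averaging (SWA). Among kernels that have an end time and are either discrete or have a density component, the usual rule is exact only for one checkpoint and for the midpoint of two. Without an end time there is a further, explicit solution.

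For discrete steps with additive noise, our schedules match stationary SWA and EMA up to relative error $O(1/\text{window})$, uniformly over $\lambda\|H\|\le1$. In the diffusion model, matching SWA with window $W$ over a curvature range $\kappa$ takes $(\frac14+o(1))W\log\kappa$ steps, which is optimal. Finally, for well-conditioned smooth convex losses with isotropic noise, we find the second-order error of the midpoint rule at large separation. It vanishes under every linear tilt of the loss only for quadratics.

## 1 Introduction

An average of SGD iterates is a weighted sum of past updates, in which each update is weighted by the total mass of the checkpoints that follow it. Reading these weights as learning rates gives what we call the *tail-sum rule*. It pairs the midpoint of two checkpoints with a halved learning rate, and SWA with linear decay.

Sandler et al. (2023) derived this rule assuming that the gradient on a fixed batch stays constant along the trajectory. On ImageNet they saw the paired methods reach different weights with very similar losses, and they conjectured that the assumption could be relaxed if only the losses are compared.

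We turn the conjecture into a question about their quadratic model. *Given an average, is there one schedule with the same expected loss at every curvature, and when is it the tail-sum schedule?* Existence is not obvious. Slow directions barely move during the averaging window while fast directions forget their past many times, and one schedule has to serve both.

**Contributions.** We show that in the stationary diffusion model such a schedule always exists. It solves a scalar differential equation built from the autocorrelation of the kernel (Theorem 1).

We then determine when the tail-sum rule gives this schedule. Among kernels with an end time that are discrete or have a density component, the midpoint is the only nontrivial case. If the decay may continue forever, the schedule $(1+e^{2\delta t})^{-1/2}$ is another (Theorem 2).

We also bound the effect of a non-stationary start (Proposition 3), and of finite steps and random batch Hessians (Theorem 4). We find the sharp number of steps needed to imitate SWA (Theorem 5), and the leading error of the midpoint rule on non-quadratic losses (Theorem 6). All results concern the stated models. We report no experiments.

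**Paper organization.** Section 3 sets up the model and compares two examples. Section 4 contains the main results and Section 5 relaxes their assumptions. Section 6 lists open questions. The remaining proofs are in the supplementary materials.

## 2 Related work

The stationary loss of an average has been computed several times. Mandt et al. (2017) treat uniform averages of the Ornstein–Uhlenbeck process, Zhang et al. (2019) treat EMA, and Sandler et al. (2023) express the general case through the autocorrelation of the kernel. The first formula in (2) below is of this known type. The second is also standard, as is the use of the cumulative learning rate as a clock. Our starting point is to solve one against the other.

Tian et al. (2025) apply the tail-sum rule to language models, using it to design merges that emulate given schedules. The closest work on correcting the rule is Wang et al. (2026). They find the unique weights that reproduce the endpoint of *deterministic* gradient descent with a given schedule on all quadratics. That matches the mean of the iterates. Stationary iterates have mean zero, so the loss that we match lies entirely in the fluctuations.

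Chen et al. (2026) show that on a fixed noisy quadratic, uniform averaging has a faster asymptotic rate than linear or cosine decay. Thus the tail-sum rule is already known to be inexact for SWA. They also report that quadratic predictions about merging can fail in language model training. To our knowledge, neither the exact equivalent schedules nor the kernels for which the rule is exact have been identified before.

Ge et al. (2019) show that geometric decay brings the last iterate within a logarithmic factor of the optimal least-squares rate. Wu et al. (2022) prove upper and lower bounds for such a schedule. Theorem 5 gives a sharp constant against all schedules, in the diffusion model.

## 3 Two observations

**Setup.** Let $L(\theta)=\frac12\theta^\top H\theta$ with $H\succ0$. We use the diffusion version of the additive-noise model of Sandler et al.:

$$d\theta=-\lambda\eta\,(H\theta\,dt+C^{1/2}dB).\tag{1}$$

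One unit of time is one step, and $\eta$ multiplies the base learning rate $\lambda$. The noise covariance $C$ need not commute with $H$. Runs start in the infinite past. We measure time backwards and call it *age*.

A *kernel* is a probability measure $\mu$ on ages. Its output is the $\mu$-average $\bar\theta$ of the run with $\eta\equiv1$. Throughout, $T$ and $T'$ are independent with law $\mu$, and

$$F(s)=P(T\le s),\qquad G(u)=P(|T-T'|\le u).$$

A *schedule* is a bounded measurable function $\eta(s)\ge0$ of age for which

$$y(s)=2\int_{-\infty}^s\eta(r)\,dr$$

is finite and tends to infinity as $s\to\infty$. Its output $\theta^\eta$ is the final iterate, or the limiting iterate if $\eta$ never reaches zero. The tail-sum schedule of $\mu$ is $\eta=F$.

Work in an eigenbasis of $H$, with eigenvalues $h_i$, and put $x_i=\lambda h_i$. At constant rate, coordinate $i$ has autocovariance $\frac{\lambda C_{ii}}{2h_i}e^{-x_i|s-s'|}$. Under a schedule, noise injected at age $s$ is damped by $e^{-x_iy(s)/2}$. Therefore

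$$EL(\bar\theta)=\frac\lambda4\sum_iC_{ii}V_\mu(x_i),\qquad EL(\theta^\eta)=\frac\lambda4\sum_iC_{ii}S_\eta(x_i),$$

where

$$V_\mu(x)=Ee^{-x|T-T'|},\qquad S_\eta(x)=2x\int\eta(s)^2e^{-xy(s)}\,ds.\tag{2}$$

We call $\mu$ and $\eta$ *loss-equivalent* if the two expected losses agree for all $H$ and $C$. This is the same as $V_\mu=S_\eta$ on $(0,\infty)$.

For the tail-sum schedule, write one factor of $\eta$ as $E\mathbf 1\{T\le s\}$ and integrate in $s$. This gives

$$S_F(x)=Ee^{-xy(T)},\qquad y(s)=2E(s-T')_+.\tag{3}$$

The variables $|T-T'|$ and $y(T)$ have the same mean. When it is finite, $V_\mu$ and $S_F$ agree to first order at $x=0$, which is the frozen-gradient regime.

**The midpoint.** Put mass $\frac12$ at ages $0$ and $\Delta$. Both $|T-T'|$ and $y(T)$ are uniform on $\{0,\Delta\}$. So the midpoint and the halved learning rate have the same loss at every curvature and every separation.

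**SWA.** Let $\mu$ be uniform on $[0,W]$ and put $z=xW$. Then

$$V_\mu=\frac{2(z-1+e^{-z})}{z^2},\qquad S_F=\int_0^1e^{-zr^2}dr.$$

At $z=10$ these are about $0.18$ and $0.28$. The ratio $S_F/V_\mu$ grows like $\sqrt{\pi z}/4$.

## 4 Analytical model

**Every average has an equivalent schedule.** The correct schedule depends only on the distance between two independently sampled checkpoints.

**Theorem 1.** *Every kernel has a loss-equivalent schedule. It is given by*

$$\eta=G(y),\qquad \frac{dy}{ds}=2G(y),\tag{4}$$

*where $y$ increases from $0$ to $\infty$. It is unique up to a time shift, null sets, and pauses during which $\eta=0$.*

**Proof.** Given a schedule, let $\tilde\eta(u)$ be its value at the age where $y=u$. This is defined for almost every $u>0$. The substitution $du=2\eta\,ds$ in (2), and integration by parts for $V_\mu$, give

$$S_\eta(x)=\int_0^\infty xe^{-xu}\tilde\eta(u)\,du,\qquad V_\mu(x)=\int_0^\infty xe^{-xu}G(u)\,du.\tag{5}$$

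By uniqueness of Laplace transforms, equivalence holds if and only if $\tilde\eta=G$ almost everywhere. In that case, apart from pauses, $y$ takes time $\int_{u_1}^{u_2}du/(2G(u))$ to pass from $u_1$ to $u_2$. This proves uniqueness.

For existence, note that $G(u)>0$ for $u>0$. Hence $s(u)=\int_1^u dv/(2G(v))$ maps $(0,\infty)$ increasingly onto some $(s_0,\infty)$, with $s_0\ge-\infty$. Let $y$ be its inverse. Set $\eta=G(y)$ above $s_0$ and $\eta=0$ below it. ∎

In forward time, this schedule is always non-increasing. It ends in finite time if $\mu$ has an atom. It never ends if $\mu$ has a square-integrable density, since then $G(u)=O(u)$. If $C$ commutes with $H$, the two outputs even have the same Gaussian law.

| Averaging method | Tail-sum rule | Loss-equivalent schedule |
|---|---|---|
| Two points $\Delta$ apart, weight $p$ on the newer | $p$ for $\Delta$ steps | $g=p^2+(1-p)^2$ for $\Delta/(2g)$ steps |
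| $n$ equal weights, $\Delta$ apart | $1-k/n$ for $\Delta$ steps | $g_k=1-k(k+1)/n^2$ for $\Delta/(2g_k)$ steps |
| SWA, window $W$ | $1-t/W$, $\;0\le t\le W$ | $\operatorname{sech}^2(2t/W)$, $\;t\ge0$ |
| EMA, decay $\delta$ | $1-e^{\delta t}$, $\;t\le0$ | $1/(1+e^{2\delta t})$, $\;t\in\mathbb R$ |

*Table 1. Learning rate multipliers in forward time $t$. In the second row, the stages are $k=1,\dots,n-1$. The last two rows solve (4) with $G(u)=1-(1-u/W)_+^2$ and $G(u)=1-e^{-\delta u}$.*

**When the tail-sum rule is exact.** By (3), the rule is exact precisely when

$$|T-T'|\overset{d}{=}y(T),\qquad y(s)=2E(s-T')_+.\tag{6}$$

This is a nonlinear equation for $\mu$.

**Theorem 2.**

*(a) Let $\mu$ be a kernel on $[0,\infty)$. Suppose that its support has no finite accumulation point, or that it has a nonzero absolutely continuous part. Then $\mu$ is loss-equivalent to its tail-sum schedule if and only if it is a single checkpoint or an equally weighted pair.*

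*(b) For every $\delta>0$, the kernel on $\mathbb R$ with $F(s)=(1+e^{-2\delta s})^{-1/2}$ is loss-equivalent to its tail-sum schedule.*

**Proof.** (a) A single checkpoint satisfies (6) trivially, and Section 3 covers the pair. Conversely, assume (6), and shift $\mu$ so that its support starts at $0$. Then $y$ is an increasing bijection of $[0,\infty)$, with $y'=2F\in(0,2]$ almost everywhere. Both $y$ and its inverse are locally Lipschitz on $(0,\infty)$, and $y(s)/s\to2$ as $s\to\infty$.

*Discrete kernels.* Let the support be $\mathcal A=\{0=a_0<a_1<\cdots\}$. Comparing the atoms in (6) gives

$$y(\mathcal A)=\{|a-a'|:a,a'\in\mathcal A\}\supseteq\mathcal A.$$

The $k$th element of the larger set is $y(a_k)$, so $y(a_k)\le a_k$. Since $y(s)/s\to2$, the set $\mathcal A$ must be finite.

Counting now gives $y(\mathcal A)=\mathcal A$, so $y(a_k)=a_k$ for all $k$. The slope of $y$ on each gap $(a_k,a_{k+1})$ is therefore one, which means $F(a_k)=\frac12$. This holds for at most one $k$. Hence there is at most one gap, and if there is one, the weights are equal.

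*Kernels with a density component.* Let $\sigma<1$ be the mass of the singular part of $\mu$. The law of $y(T)$ has singular mass $\sigma$. The law of $|T-T'|$ has singular mass at most $\sigma^2$, because convolving with a density produces a density. Thus $\sigma=0$, and $\mu$ has a density $f$.

Let $q=f\star f$ be the density of $T-T'$, where $\star$ denotes correlation. Equation (6) becomes

$$f(s)=4F(s)\,q(y(s))\quad\text{a.e.}\tag{7}$$

We first show that $f\in L^2$. For $v>0$, split $f=f_1+f_2$ with $f_1=\min(f,v)$, and put $m(v)=\int f_2$. Then

$$q=f_1\star f+f_2\star f_1+f_2\star f_2\le2v+f_2\star f_2 .$$

Using (7), $F\le1$ and the evenness of $q$,

$$m(8v)\le\int_0^\infty4F(s)\big(q(y(s))-2v\big)_+ds=\int_{\mathbb R}(q-2v)_+\le m(v)^2.$$

Choose $v_0$ with $m(v_0)\le\frac12$. Then $m(8^kv_0)\le2^{-2^k}$, so $\int f^2=2\int_0^\infty m(v)\,dv<\infty$.

It follows that $q\le\|f\|_2^2$, and (7) gives $F'\le4\|f\|_2^2F$. Since $F(0)=0$, Grönwall's inequality forces $F\equiv0$. This is a contradiction.

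(b) By scaling, take $\delta=1$. Integrating $F$ gives $y(s)=2\operatorname{arsinh}(e^s)$, so $F(s)=\tanh(y(s)/2)$. Hence $P(y(T)\le u)=\tanh(u/2)$.

The variable $e^T$ has distribution function $v/\sqrt{1+v^2}$. For $r=e^u\ne1$, substituting $z=v^2$ gives

$$P(T-T'\le u)=\frac r2\int_0^\infty\frac{dz}{(1+r^2z)^{1/2}(1+z)^{3/2}}=\frac r{r^2-1}\left[\sqrt{\frac{1+r^2z}{1+z}}\right]_0^\infty=\frac r{r+1}.$$

Therefore $G(u)=(r-1)/(r+1)=\tanh(u/2)$, which proves (6). ∎

**Starting away from stationarity.** Theorem 1 leaves the time shift free, and we can use it to match the progress of the two methods. Let $\mu$ be supported on $[0,W]$, and start the run at age $N\ge2W$. The part of (4) on which $\eta<1$ has integral at most $W/2$, since $G(W)=1$. We can therefore branch off the main run so that the integral of $\eta$ from initialization onwards is $N-ET$. For SWA, the branch point is the start of the window.

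**Proposition 3** (proof in Appendix A). *Let the initial point be independent of the noise, with coordinate second moments $m_i$. Put $v_i=\lambda C_{ii}/(2h_i)$. With the above alignment,*

$$|EL(\bar\theta)-EL(\theta^\eta)|\le\frac1{e^2}\Big(\frac W{N-W}\Big)^2\sum_i\frac{h_i}2|m_i-v_i|\,e^{-x_i(N-W)}.$$

The sum is the absolute transient loss of the main run after $(N-W)/2$ steps. The mismatch is thus quadratically small in the fraction of the run that is averaged.

## 5 Finite steps, finite budgets and other losses

**Finite steps.** We now take the discrete model of Sandler et al., with a random Hessian for each batch:

$$\theta_{t+1}=\theta_t-\lambda\eta\,(H_t\theta_t+b_t).$$

The pairs $(H_t,b_t)$ are i.i.d., with $EH_t=H$, $Eb_t=0$ and $\operatorname{Cov}b_t=C\ne0$. We assume

$$\operatorname{Cov}((H_t-H)\theta)\preceq\alpha L(\theta)\,C\quad\text{for every fixed }\theta,\qquad r:=\tfrac12\alpha\lambda\operatorname{tr}C<1.$$

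Additive noise has $r=0$. Well-specified Gaussian linear regression with batch size $B$ allows $r=2\lambda\operatorname{tr}H/B$. Losses are taken in the limit of runs started at the minimizer in the remote past.

For a kernel on the nonnegative integers, define the multiplier used $j$ steps before the last one by the Euler scheme for (4):

$$\eta_j=G(u_j),\qquad u_{j+1}=u_j+2\eta_j.\tag{8}$$

**Theorem 4** (proof in Appendix B). *In each of the following cases, $\gamma\le EL(\theta^\eta)/EL(\bar\theta)\le1/\gamma$.*

*(a) The kernel is arbitrary, $u_0=0$ and $\lambda\|H\|<1$. Here $\gamma=(1-r)(1-\lambda\|H\|)^3$.*

*(b) The sequence $q_n=P(T-T'=n)$ is non-increasing for $n\ge0$, and $\lambda\|H\|\le1$. Put*

$$\varepsilon=\max\Big\{q_0,\ \max_{n\ge0}\frac{q_n-q_{n+1}}{q_0}\Big\}.$$

*In (8), take $u_0=\varepsilon$ and $G(u)=2\int_0^uq$, where $q$ interpolates the $q_n$ linearly. Here $\gamma=(1-r)(1-K\varepsilon)$ for an absolute constant $K$, provided $K\varepsilon<1$.*

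SWA has $\varepsilon=1/W$ and EMA has $\varepsilon=\delta$. With additive noise, part (b) therefore needs a long window but no small-step limit. Neither bound involves the dimension or the condition number.

**Finite budgets.** The schedule equivalent to SWA never ends, so we ask how soon it can be stopped. In model (1), say that a schedule has *duration* $D$ if $\eta=1$ at ages above $D$ and $\eta=0$ at negative ages. In between it is unrestricted.

**Theorem 5** (proof in Appendix C). *Let $V$ be the function (2) for SWA with window $W$.*

*(a) For $\kappa\ge1\ge\varepsilon>0$, the $\operatorname{sech}^2$ schedule stopped after $D=\frac W4\log(2\kappa/\varepsilon)$ satisfies $V\le S_\eta\le e^\varepsilon V$ on $(0,\kappa/W]$.*

*(b) Fix $R\ge1$. Every schedule with $S_\eta\le RV$ on $[1/W,\kappa/W]$ has duration at least $(1-o(1))\frac W{4R}\log\kappa$ as $\kappa\to\infty$.*

Taking $\varepsilon=1/\log\kappa$ shows that the truncated equivalent schedule is asymptotically the shortest way to reach the loss of SWA across this range.

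**Other losses.** The midpoint is exact on quadratics, and we finally ask whether this extends further. Consider $d\theta=-\lambda(\nabla L\,dt+\sqrt2\,dB)$, whose stationary law is $\pi_\lambda\propto e^{-L/\lambda}$. As their spacing grows, $n$ checkpoints become independent samples from $\pi_\lambda$. Both schedules in the second row of Table 1 then finish with a long stage at rate $\lambda/n$.

**Theorem 6** (proof in Appendix D). *Let $L\in C^\infty(\mathbb R^d)$ satisfy $c_1I\preceq\nabla^2L\preceq c_2I$ with $c_1>0$, and let $\theta^*$ be its minimizer. Fix $n\ge2$, and let $\bar X$ be the mean of $n$ independent samples from $\pi_\lambda$. Put $w=(\det\nabla^2L)^{-(n+1)/2}$. As $\lambda\to0$,*

$$EL(\bar X)-E_{\pi_{\lambda/n}}L=\frac{(n-1)\lambda^2}{2n^2(n+1)}\cdot\frac{\operatorname{tr}\big((\nabla^2L)^{-1}\nabla^2w\big)}{w}(\theta^*)+O(\lambda^3).$$

*This gap is $o(\lambda^2)$ for every tilted loss $L(\theta)-a^\top\theta$ if and only if $L$ is quadratic.*

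The operator in this formula is of the affine maximal type studied by Trudinger and Wang (2000). If $\theta^*$ locally minimizes $\det\nabla^2L$, the $\lambda^2$ term is nonpositive and favors averaging. If $\theta^*$ locally maximizes it, the term is nonnegative and favors decay.

## 6 Open questions and conclusions

In the stationary quadratic diffusion model, the conjectured loss match holds for every average once the tail-sum rule is replaced by (4). Among ordinary checkpoint averages, the original rule is exact only for a single checkpoint and the midpoint.

We have not classified all solutions of (6). Theorem 2(a) omits purely singular kernels whose support has a finite accumulation point. We also do not know whether Theorem 2(b) gives, up to shifts, the only solutions with a density on $\mathbb R$. It would be useful to extend the correspondence to momentum, and to test the schedules of Table 1 on neural networks.

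# Supplementary materials

## A Proof of Proposition 3

Fix a coordinate and drop its index. Changing its initial second moment from the stationary value $v$ to $m$ adds $(m-v)B_1$ to the second moment of the average. It adds $(m-v)B_2$ to that of the scheduled iterate. Here

$$B_1=\big(Ee^{-x(N-T)}\big)^2,\qquad B_2=e^{-2x(N-ET)}.$$

The stationary terms agree by Theorem 1. Jensen's inequality and Hoeffding's lemma give $B_2\le B_1\le B_2e^{x^2W^2/4}$. With $z=x(N-W)$ we also have $B_1\le e^{-2z}$. Thus

$$0\le B_1-B_2\le\frac{x^2W^2}4e^{-2z}\le\frac1{e^2}\Big(\frac W{N-W}\Big)^2e^{-z},$$

using $z^2e^{-z}\le4/e^2$. Multiply by $h|m-v|/2$ and sum over coordinates. ∎

## B Proof of Theorem 4

### B.1 Reduction to additive noise

The noise $\xi_t=(H_t-H)\theta_t+b_t$ is a martingale difference sequence. The iterate $\theta_t$ has mean zero and is independent of the current batch, so the two terms of $\xi_t$ are uncorrelated. Hence

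$$C\preceq\operatorname{Cov}\xi_t\preceq(1+\alpha EL(\theta_t))\,C.$$

We claim that each coordinate has variance at most $v_i^*=\lambda C_{ii}/(h_i(1-r))$ at all times. If this holds at time $t$, then $\alpha EL(\theta_t)\le r/(1-r)$, and so $\operatorname{Cov}\xi_t\preceq C/(1-r)$. The next variance is then at most

$$v_i^*\big[(1-x_i\eta)^2+x_i\eta^2\big]\le v_i^*,$$

because $x_i,\eta\le1$. The claim follows by induction.

Both outputs are deterministic linear combinations of the $\xi_t$. Each expected loss therefore lies between its additive-noise value and $1/(1-r)$ times that value. Starting one step earlier adds an uncorrelated term to the output, so the limits defining the losses exist.

It remains to treat one coordinate with additive noise. Put $\rho=1-x$ and $\Pi_j=\prod_{i<j}(1-x\eta_i)^2$. In units of $\lambda C_{ii}/4$, the losses of the average and the schedule are

$$\mathsf a=\frac{E\rho^{|T-T'|}}{1-x/2},\qquad \mathsf s=2x\sum_{j\ge0}\eta_j^2\Pi_j.$$

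We also use that $xV_\mu(x)$ is non-decreasing for every kernel. This follows from the Fourier representation

$$xV_\mu(x)=\frac1\pi\int\frac{x^2}{x^2+\omega^2}|\hat\mu(\omega)|^2d\omega.\tag{9}$$

### B.2 Arbitrary kernels

Write $V=V_\mu$ and $\bar x=-\log(1-x)$, so that $\mathsf a=V(\bar x)/(1-x/2)$. With $\eta_{-1}=0$, set

$$\mathsf s'=\sum_j(\Pi_j-\Pi_{j+1})\eta_j=\sum_j\Pi_j(\eta_j-\eta_{j-1}).$$

Since $\Pi_j-\Pi_{j+1}=x\eta_j(2-x\eta_j)\Pi_j$, we have $\mathsf s'\le\mathsf s\le\mathsf s'/(1-x/2)$. The inequalities $(1-x)^\eta\le1-x\eta\le e^{-x\eta}$ give $e^{-\bar xu_j}\le\Pi_j\le e^{-xu_j}$.

Let $\tilde G=\eta_j$ on $[u_j,u_{j+1})$. Then $G(u-2)\le\tilde G(u)\le G(u)$, and for every $z>0$,

$$\sum_je^{-zu_j}(\eta_j-\eta_{j-1})=\int_0^\infty ze^{-zu}\tilde G(u)\,du.$$

The increments $\eta_j-\eta_{j-1}$ are nonnegative, so (5) gives $e^{-2\bar x}V(\bar x)\le\mathsf s'\le V(x)$. Together with (9),

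$$(1-x)^3\le\frac{\mathsf s}{\mathsf a}\le\frac{V(x)}{V(\bar x)}\le\frac{\bar x}x\le\frac1{1-x}.$$

This proves (a).

### B.3 Kernels with decreasing autocorrelation

The interpolated $G$ belongs to the kernel obtained by spreading each atom uniformly over a unit interval. Let $V$ be its function (2). We show that $\mathsf s/V$ and $\mathsf a/V$ are both $1+O(\varepsilon)$ for $0<x\le1$, with absolute constants.

**The schedule.** The function $G$ is concave, with $G(0)=0$ and initial slope $g=2q_0\le2\varepsilon$. Put $\beta=1+2g$. For $u\in[u_j,u_{j+1}]$ we then have

$$u/\beta\le u_j\le u,\qquad G(u)/\beta\le G(u_j)\le G(u).$$

By (8), $\mathsf s=\sum_jxG(u_j)\Pi_j(u_{j+1}-u_j)$. The bound $\Pi_j\le e^{-x(u_j-\varepsilon)}$ and (9) yield

$$\mathsf s\le e^{\varepsilon}\beta V(x/\beta)\le e^\varepsilon\beta^2V(x).$$

For the lower bound, use $1-z\ge e^{-z}(1-z^2)$ on $[0,1]$, together with $2\sum_{i<j}\eta_i^2\le\eta_ju_j\le gu_j^2$. These give $\Pi_j\ge e^{-xu}(1-gx^2u^2)_+$ on $[u_j,u_{j+1}]$. Let $U$ have density $xe^{-xu}G(u)/V(x)$. Then

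$$\mathsf s\ge\frac{V(x)}\beta\big(1-P(U<\varepsilon)-gE(xU)^2\big).$$

Because $G$ is non-decreasing, $xU$ stochastically dominates a standard exponential variable, so $P(U<\varepsilon)\le\varepsilon$. Because $G(u)/u$ is non-increasing, $xU$ is stochastically dominated by a Gamma$(2,1)$ variable, so $E(xU)^2\le6$. Hence $\mathsf s/V=1+O(\varepsilon)$.

**The average.** Put $d_k=q_k-q_{k+1}\ge0$. Summation and integration by parts give

$$\mathsf a=\frac2x\sum_{k\ge0}d_k\Big(1-\rho^k\frac{1-x}{1-x/2}\Big),\qquad V=\frac2x\sum_{k\ge0}d_k\Big(1-e^{-xk}\frac{1-e^{-x}}x\Big).$$

The two fractions inside the brackets lie in $[0,1]$ and equal $1-x/2+O(x^2)$. Also $0\le e^{-xk}-\rho^k\le kx^2e^{-xk}$. Therefore

$$|\mathsf a-V|\lesssim x\sum_kd_k(k+1)e^{-xk}.\tag{10}$$

Suppose $x\ge\varepsilon$. Since $d_k\le\varepsilon q_0$, the right side of (10) is $O(\varepsilon q_0/x)$. Moreover $q(u)\ge q_0(1-xu)$, so

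$$V=2\int_0^\infty e^{-xu}q(u)\,du\ge\frac{2q_0}{ex}.$$

Suppose instead $x<\varepsilon$. The $k$th bracket in $V$ is at least a constant times $\min\{1,x(k+1)\}$, while $x(k+1)e^{-xk}\lesssim\min\{1,x(k+1)\}$. So (10) is $O(xV)$.

In both cases $\mathsf a/V=1+O(\varepsilon)$, which proves (b). ∎

## C Proof of Theorem 5

(a) The discarded part of the schedule has

$$u_0=2\int_D^\infty\operatorname{sech}^2(2t/W)\,dt\le2We^{-4D/W}=\varepsilon W/\kappa.$$

By (5), the stopped schedule has $S_\eta(x)=\int_0^\infty xe^{-xu}G(u+u_0)\,du$. This lies between $V(x)$ and $e^{xu_0}V(x)$.

(b) Rescale time so that $W=1$. Then $S_\eta(x)\le2R/x$ on $[1,\kappa]$. Ages above $D$ contribute exactly $e^{-xy(D)}$ to $S_\eta(x)$. For large $\kappa$ we may take $x=4R$, which shows that $y(D)\ge(\log2)/(4R)$.

Let $\psi(u)=\int_1^\kappa xe^{-xu}dx$. Integrating (2) over $x\in[1,\kappa]$ gives

$$\int_0^D2\eta^2\psi(y)\,ds\le2R\log\kappa.$$

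By Cauchy–Schwarz,

$$\Big(\int_0^{y(D)}\sqrt{\psi(u)}\,du\Big)^2=\Big(\int_0^D2\eta\sqrt{\psi(y)}\,ds\Big)^2\le4RD\log\kappa.$$

Put $M=\log\kappa$. For $u\in[M/\kappa,1/M]$ we have $u^2\psi(u)\ge\int_{1/M}^Mve^{-v}dv=1-o(1)$. For large $\kappa$ this interval lies inside $[0,y(D)]$. The left side is therefore at least $(1-o(1))\log^2\kappa$, and the claim follows. ∎

## D Proof of Theorem 6

The statement is invariant under affine changes of coordinates and under adding a constant to $L$. We may thus assume $\theta^*=0$, $L(0)=0$ and $\nabla^2L(0)=I$. Subscripts denote derivatives at $0$, and repeated indices are summed. Put

$$b_i=L_{ijj},\qquad P=L_{ijk}L_{ijk},\qquad Q=L_{iijj}.$$

The Hessian bounds justify Laplace's method. Under $\pi_\lambda$, the covariance is $\Sigma=\lambda I+O(\lambda^2)$. Fourth moments take their Gaussian values up to $O(\lambda^3)$, and moments of orders five and six are $O(\lambda^3)$.

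Write $m$ for the mean and $k_{ijl}$ for the third cumulants. Apply the identity $E[\varphi\,\partial_iL]=\lambda E[\partial_i\varphi]$ with $\varphi$ equal, in turn, to $1$, to $(\theta-m)_j(\theta-m)_l$ and to $(\theta-m)_i$. This gives

$$m=-\tfrac\lambda2b+O(\lambda^2),\qquad k_{ijl}=-\lambda^2L_{ijl}+O(\lambda^3),$$

$$\operatorname{tr}\Sigma=\lambda d+\tfrac{\lambda^2}2(P+|b|^2-Q)+O(\lambda^3).$$

The mean $\bar X$ of $n$ samples has expectation $m$, covariance $\Sigma/n$ and third cumulants $k_{ijl}/n^2$. Taylor expansion of $L$ yields, up to $O(\lambda^3)$,

$$\begin{aligned}EL(\bar X)&=\frac12\Big(|m|^2+\frac{\operatorname{tr}\Sigma}n\Big)+\frac16\Big(\frac{L_{ijl}k_{ijl}}{n^2}+\frac{3\lambda\,b^\top m}n\Big)+\frac{\lambda^2Q}{8n^2}\\&=\frac{\lambda d}{2n}+\lambda^2\Big[\frac{|b|^2}8+\frac{P-Q}{4n}+\frac1{n^2}\Big(\frac Q8-\frac P6\Big)\Big].\end{aligned}$$

The same formula with one sample and rate $\lambda/n$ gives $E_{\pi_{\lambda/n}}L$. Subtracting, the gap is

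$$\frac{(n-1)\lambda^2}{4n^2}\Big(P-Q+\frac{n+1}2|b|^2\Big)+O(\lambda^3).$$

At $0$, the function $\log\det\nabla^2L$ has gradient $b$ and Laplacian $Q-P$. Hence the Laplacian of $w$ at $0$, divided by $w(0)$, equals $\frac{n+1}2\big(P-Q+\frac{n+1}2|b|^2\big)$. This proves the expansion.

For quadratic $L$ the gap is exactly zero. Conversely, tilting leaves $w$ unchanged and can move the minimizer to any point. If the gap is $o(\lambda^2)$ for every tilt, then

$$\operatorname{tr}\big((\nabla^2L)^{-1}\nabla^2w\big)=0\quad\text{on }\mathbb R^d.$$

We use two classical results. First, a bounded entire solution of a uniformly elliptic equation $a^{ij}\partial_{ij}w=0$ is constant, by the Krylov–Safonov Harnack inequality (Gilbarg and Trudinger, 2001, Chapter 9). The Hessian bounds make $w$ bounded and the equation uniformly elliptic, so $\det\nabla^2L$ is constant. Second, a smooth convex function on $\mathbb R^d$ with constant positive Hessian determinant is quadratic, by the Jörgens–Calabi–Pogorelov theorem (Pogorelov, 1972). ∎
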